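\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\err}{\mathsf{err}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Agnostic Polynomial Regression via Linear-Sample Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for polynomial regression with adversarial outliers, under an arbitrary distribution, in any fixed number of variables. Let $d$ be the dimension of the space of polynomials of degree at most $n$. For every distribution of $(x,y)$ and every tolerance $\sigma$, the algorithm takes $d\cdot\poly(1/\eps)$ samples and outputs a predictor $h$ with
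\[
\Pr[|h(x)-y|>\sigma]\le \min_{\deg p\le n}\Pr[|p(x)-y|>\sigma]+\eps .
\]
The sample size does not depend on $\sigma$, on the range of the labels, or on any condition number. The guarantee extends to bounded nonconvex losses such as the truncated square. Earlier efficient algorithms for this kind of curve fitting needed either randomly located outliers or noiseless inliers. We also obtain a noise-tolerant form of Sudan's list decoder, and an extension to nonlinear algebraic families.

The predictor is not a polynomial, and this is necessary. Already in two variables, if one polynomial fits $99\%$ of the data exactly, it is NP-hard to find a polynomial of degree $n^{100}$ that approximately fits $1\%$.
\end{abstract}

\section{Introduction}

We study how to fit a function from a family $\FF$ to samples when nothing is assumed about the noise or about the distribution of the sample points. For the squared loss, Chen and Price~\cite{CP19} showed that $O(d/\eps)$ labels suffice for any linear family of dimension $d$. Their main example is the family we consider:
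\[
\FF=\{p\in\R[x_1,\dots,x_s]:\deg p\le n\},\qquad d=\dim\FF=\binom{n+s}{s}.
\]
Throughout, the number of variables $s$ is a constant and the degree $n\ge1$ is part of the input.

A squared-loss guarantee says nothing once a few labels are arbitrarily wrong. Arora and Khot~\cite{AK03} posed the problem of fitting a polynomial when only some of the labels lie within $\sigma$ of it. For $s=1$ and $\sigma=0$ this is Reed--Solomon decoding, which algebra solves~\cite{WB86,Sudan97}. For $\sigma>0$, efficient algorithms are known when the outliers occur at \emph{random} positions and the points follow a prescribed distribution~\cite{GZ16,KKP17,ABBGK24}. We remove both assumptions and keep the sample size linear in $d$.

\paragraph{Agnostic polynomial regression.}
An \emph{example} is a triple $(x,a,b)$ with $x\in\Z^s$ and integers $a\le b$, all entries having absolute value at most $2^B$. Fixed-point data take this form after scaling. A function $f$ \emph{fits} the example if $f(x)\in[a,b]$. A label $y$ with tolerance $\sigma$ gives the interval $[y-\sigma,y+\sigma]$. For a distribution $D$ over examples, let
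\[
\err(f)=\Pr_{(x,a,b)\sim D}[f(x)\notin[a,b]],\qquad \OPT=\min_{p\in\FF}\err(p).
\]
A \emph{predictor} is an integer-valued function that can be evaluated in polynomial time. It may toss coins, and probabilities such as $\err$ include these coins.

\begin{theorem}\label{thm:main}
For every $D$ and $\eps\in(0,1)$, there is an algorithm that takes $O(d/\eps^{3s+3})$ samples from $D$, runs in time $\poly(n,1/\eps,B)$, and with probability $0.99$ outputs a predictor $h$ satisfying
\[
\err(h)\le \OPT+\eps .
\]
The algorithm does not depend on $D$.
\end{theorem}

The theorem holds for every value of $\OPT$, including values above $1/2$, and the tolerance is not enlarged. The linear dependence on $d$ is optimal. The precision $B$ affects only the running time, so the signal may be exponentially larger than the tolerance. In that regime local averaging would need exponentially many samples, and searching for $d$ inliers by brute force takes time exponential in $d$.

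Choosing the tolerance at random gives the usual bounded losses of robust statistics, such as the truncated square and Tukey's biweight.

\begin{corollary}\label{cor:loss}
Let $\psi:\Z_{\ge0}\to[0,1]$ be nondecreasing and efficiently computable, with $\psi(0)=0$ and $\psi(2^B)=1$. For every distribution of $B$-bit pairs $(x,y)$, the resources of Theorem~\ref{thm:main} suffice to find, with probability $0.99$, a predictor with
\[
\E\,\psi(|h(x)-y|)\le\min_{p\in\FF}\E\,\psi(\lceil|p(x)-y|\rceil)+\eps .
\]
\end{corollary}

\paragraph{Adversarial outliers.}
Suppose now that there is a true polynomial $p$, and an adversary chooses which labels to corrupt. Then $p$ cannot be recovered everywhere. A rescaled Chebyshev polynomial is bounded by $\sigma$ on $[-1,1-2\rho]$ and exponentially large near $1$, and an adversary who controls a $\rho$ fraction of $[-1,1]$ can make it look like zero. So we ask for accuracy outside a set of probability $O(\rho)$.

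\begin{theorem}\label{thm:outliers}
Fix $p\in\FF$, an integer $\sigma\ge0$, and any distribution of $x$. Draw $2m$ points, where $m=O(d/\eps^{3s+3})$. An adversary sees all of them and labels the last $m$, subject only to $|y_i-p(x_i)|\le\sigma$ for all but $\rho m$ of the labels. Then with probability $0.99$ the algorithm of Theorem~\ref{thm:main} outputs $h$ with
\[
\Pr_x[|h(x)-p(x)|>2\sigma]\le 2\rho+\eps .
\]
\end{theorem}

If a constant factor in the error is acceptable, a much simpler algorithm attains the optimal sample size.

\begin{theorem}\label{thm:lp}
Given $\rho\in(0,1)$ with $\OPT\le\rho$, there is an algorithm that takes $\lceil d/\rho\rceil$ samples, runs in time $\poly(n,1/\rho,B)$, and with probability $0.99$ outputs a predictor with error $O(\rho)$. The predictor evaluates a rational function of degree $O(n)$ and rounds the result.
\end{theorem}

\paragraph{List decoding.}
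When inliers are a minority, many polynomials may fit. Arora and Khot~\cite{AK03} showed that for $\sigma>0$ there can be superpolynomially many, pairwise far apart, that each fit half of the data. So they cannot be listed efficiently. However, a short list of predictors covers all of them at once.

\begin{theorem}\label{thm:list}
There is an algorithm that takes $O(d/\eps^{s+4})$ samples, runs in time $\poly(n,1/\eps,B)$, and outputs $T=O(1/\eps)$ predictors $h_1,\dots,h_T$, which share their coins. With probability $0.99$, every $p\in\FF$ satisfies
\[
\Pr_{(x,a,b)\sim D}\big[p(x)\in[a,b]\text{ and no }h_v(x)\text{ lies in }[a,b]\big]\le\eps .
\]
\end{theorem}

The list size is optimal up to a constant factor.

\paragraph{The predictor cannot be a polynomial.}
The next result shows that Theorem~\ref{thm:main} depends on the freedom to output something else, even in the plane.

\begin{theorem}\label{thm:hard}
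For all constants $\eps>0$ and $c\ge1$, the following problem is NP-hard. Given $n$ in unary and an explicitly listed distribution of $(x,y)\in\Z^2\times\Z$, distinguish between two cases:
\begin{enumerate}
\item some polynomial $p$ of degree at most $n$ has $\Pr[p(x)=y]\ge1-\eps$;
\item every polynomial $q$ of degree at most $n^c$ has $\Pr[|q(x)-y|\le2^n]\le\eps$.
\end{enumerate}
\end{theorem}

\paragraph{Nonlinear families.}
The method does not need $\FF$ to be a linear space. Let $\mathcal A_{n,L}$ consist of the continuous functions $f:\R^s\to\R$ that are $2^L$-Lipschitz on $[-2^B-1,2^B+1]^s$ and satisfy $P(x,f(x))\equiv0$ for some nonzero polynomial $P$ of degree at most $n$. For suitable $n$ and $L$ this includes rational functions without real poles, continuous splines with unknown pieces, and ReLU networks with at most $n$ linear pieces.

\begin{theorem}\label{thm:alg}
There is an algorithm that takes $O((n/\eps)^{3s+3})$ samples, runs in time $\poly(n,1/\eps,B,L)$, and with probability $0.99$ outputs a predictor with $\err(h)\le\min_{f\in\mathcal A_{n,L}}\err(f)+\eps$.
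\end{theorem}

Two questions remain open. We do not know the best exponent of $\eps$ in Theorem~\ref{thm:main}. We also do not know whether the predictor can be a polynomial of degree $O(n)$ when $s=1$ and $\sigma>0$.

\subsection{Related Work}

\paragraph{Curve fitting with outliers.}
Guruswami and Zuckerman~\cite{GZ16} handled randomly located outliers at a rate of about $1/\log n$. Kane, Karmalkar and Price~\cite{KKP17} reached every rate below $1/2$, with $O(n\log n)$ samples from the Chebyshev distribution. Arora et al.~\cite{ABBGK24} extended this to the cube. These algorithms output a polynomial that is accurate everywhere, which is stronger than our conclusion and is impossible in our model. Daltrophe, Dolev and Lotker~\cite{DDL18} adapted Welch--Berlekamp decoding to noisy data, and the program behind Theorem~\ref{thm:lp} is of that type. To our knowledge, no polynomial-time algorithm with the guarantee of Theorem~\ref{thm:main} was known, even for $s=1$.

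\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|l|}
\hline
& Points & Outliers & Inlier noise & Labels\\
\hline
Chen--Price \cite{CP19} & any distribution, active & none & arbitrary & $O(d)$\\
Decoding \cite{WB86,Sudan97} & distinct, $s=1$ & adversarial & none & $O(d)$\\
Kane et al. \cite{KKP17} & Chebyshev, $s=1$ & random & $\le\sigma$ & $O(d\log d)$\\
Arora et al. \cite{ABBGK24} & product Chebyshev & random & $\le\sigma$ & $O(d\log d)$\\
This work & any distribution & adversarial & $\le\sigma$ & $O(d)$\\
\hline
\end{tabular}
\caption{Efficient polynomial regression, for constant $s$, $\eps$ and outlier rate.}
\end{table}

\paragraph{Robust regression.}
For general linear families, efficient algorithms assume either a well-behaved distribution~\cite{KKM18,KKK19} or randomly located corruptions~\cite{CKMY21}. Conditions of the first kind fail for high-degree polynomials, which can concentrate on very small sets. Meyer et al.~\cite{MMMWZ23} treat the convex $L_p$ losses for polynomials on an interval. Chen and De~\cite{CD20} study outliers for Fourier-sparse signals, a family we do not consider.

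\paragraph{Polynomial partitioning.}
Our main tool is the partitioning method of Guth and Katz~\cite{GK15}, in the constructive form of Agarwal, Matou\v{s}ek and Sharir~\cite{AMS13}. Giving the label variable weight $n$ is Sudan's idea~\cite{Sudan97}. Numbering roots by their Budan--Fourier count is the notion of virtual roots~\cite{CLLR05}.

\paragraph{Organization.}
Section~\ref{sec:overview} outlines the proofs and Section~\ref{sec:notation} collects the tools. Section~\ref{sec:partition} gives the partitioning procedure. We apply it to list decoding in Section~\ref{sec:list} and to agnostic learning in Section~\ref{sec:agnostic}. Section~\ref{sec:lp} proves Theorem~\ref{thm:lp}, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:alg} treats nonlinear families.

\section{Proof Overview}\label{sec:overview}

\paragraph{Separating instead of interpolating.}
Sudan's decoder finds a polynomial $Q(x,z)$ that vanishes at every data point, and concludes that $Q(x,p(x))$ has too many zeros to be nonzero. With noisy inliers, $Q(x,p(x))$ need not vanish at any of them.

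We instead choose $Q$ to cut the data into cells of small size. Give $z$ weight $n$. A polynomial of weighted degree $Tn$ can cut the data into about $T^{s+1}n^s$ equal cells. For any $p\in\FF$, the polynomial $Q(x,p(x))$ has degree at most $Tn$, so the graph of $p$ enters only $O(T^sn^s)$ cells. Hence, for all but an $O(1/T)$ fraction of the data, $Q(x,\cdot)$ has a root \emph{between} $p(x)$ and the data point. This statement involves only order, so magnitudes and condition numbers play no role.

We place each data point at the upper end $b$ of its interval. If $p$ fits the example, the first root above $p(x)$ then usually fits it too. There are at most $T$ roots over each $x$, and they form the list.

\paragraph{Choosing from the list.}
It remains to learn which root to use at each $x$. We number the roots so that the correct number is determined by the signs of the $T+1$ polynomials $\partial_z^jQ(x,p(x))$. We do not know these polynomials, but we know their degrees. A second partition, of the $x$-space alone, has $O_\eps(d)$ regions, and any hypersurface of that degree misses most of them. So the correct number is constant on most regions, and a vote in each region does at least as well as $p$.

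\paragraph{Sample size.}
The predictor is described by $Q$ and one number per region. Whether it fits an example depends only on that number and on the signs of $O(T)$ linear forms in $Q$. The VC dimension is therefore $O_\eps(d)$, with no factor of $\log d$.

\paragraph{Hardness.}
We represent each vertex of a hypergraph by a plane curve with labels along it. The curves of an edge pass through a common point, where their labels are jointly inconsistent with any polynomial. Dropping any one of these curves removes the inconsistency. The sets of curves that a polynomial can fit are then exactly the independent sets.

\section{Notation and Tools}\label{sec:notation}

We write $[k]=\{1,\dots,k\}$, and $Z(P)$ for the real zero set of $P$. Constants in $O(\cdot)$ depend only on $s$, so $d=\Theta(n^s)$. We assume that $\eps$ is below a small constant, prove the theorems with error $O(\eps)$, and rescale.

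\begin{fact}\label{fact:rag}
Fix $k$. Let $R$ and $H$ be nonzero polynomials on $\R^k$ of degree at most $\Delta$, where $\Delta\ge1$.
\begin{enumerate}
\item $\R^k\setminus Z(R)$ has $O(\Delta^k)$ connected components \cite{Warren68}.
\item $Z(H)\setminus Z(R)$ has $O(\deg H\cdot\Delta^{k-1})$ connected components \cite{BB12}.
\item If $R$ has rational coefficients, one can decide in polynomial time whether two rational points lie in the same component of $\R^k\setminus Z(R)$ \cite[Chapter 16]{BPR06}.
\end{enumerate}
\end{fact}

\begin{fact}[Budan--Fourier; see {\cite[Chapter 2]{BPR06}}]\label{fact:bf}
Let $q$ be a nonzero univariate polynomial of degree at most $T$. Let $V(t)$ be the number of sign changes in $q(t),q'(t),\dots,q^{(T)}(t)$, ignoring zeros. For $t<t'$, the difference $V(t)-V(t')$ is at least the number of roots of $q$ in $(t,t']$.
\end{fact}

\begin{fact}[see \cite{AB99}]\label{fact:vc}
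For a class of events of VC dimension $k\ge1$, with probability $0.999$ a sample of size $O(k/\eps^2)$ estimates all their probabilities to within $\eps$. Also, $M\ge k$ linear forms on $\R^k$ take at most $(2eM/k)^k$ sign vectors in $\{-,0,+\}^M$.
\end{fact}

\paragraph{Monomials.}
On $\R^s$ we order monomials by degree. On $\R^{s+1}$, with coordinates $(x,z)$, we order the monomials $x^\alpha z^l$ by their \emph{weighted degree} $|\alpha|+wl$. Here $w=n$, except in Section~\ref{sec:alg}. Ties are broken in a fixed way. In either space, $\mathcal L_j$ is the span of the first $j$ monomials. Counting exponent vectors in a box shows that the elements of $\mathcal L_j$ have
\begin{equation}\label{eq:deg}
\text{degree}\le s\,j^{1/s}\ \text{ on }\R^s,\qquad
\text{weighted degree}\le(s+1)(wj)^{1/(s+1)}\ \text{ on }\R^{s+1}.
\end{equation}
In both cases their degree is also less than $j$. A sequence of points is \emph{generic} if, for every $j$, no nonzero element of $\mathcal L_j$ vanishes at $j$ of them.

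\paragraph{Perturbation.}
We make the data generic by a small random shift. The following lemma shows that this is harmless.

\begin{lemma}\label{lem:perturb}
There is $\delta=2^{-\poly(n,B)}\le1/4$ such that every $p\in\FF$ has a companion $\bar p\in\FF$ with the following property. If $p$ fits an example $(x,a,b)$, then $\bar p(x+\xi)\in[a-\frac18,b+\frac18]$ for all $\xi\in[0,\delta]^s$.
\end{lemma}
\begin{proof}
The polynomials that fit every example fitted by $p$ form a nonempty polyhedron in $\R^d$. It is defined by finitely many inequalities with integer entries of size at most $2^{nB}$. By Cramer's rule it contains a point $\bar p$ whose coefficients are at most $d!\,2^{nBd}$. The gradient of $\bar p$ is then at most $2^{\poly(n,B)}$ on $[-2^B-1,2^B+1]^s$.
\end{proof}

When the sample size is $m$, let $\Xi$ be a grid of $1000m^22^m$ equally spaced points in $[0,\delta]$. For each example, in training or in testing, we set
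\[
\wt x=x+\xi,\qquad z=b+\tfrac14+\xi',
\]
with fresh uniform $\xi\in\Xi^s$ and $\xi'\in\Xi$. The shift $\xi$ is the only randomness our predictors use.

For any $m$ examples, the points $\wt x_i$ are generic with probability $0.999$, and the same holds for the points $(\wt x_i,z_i)$. Indeed, genericity requires at most $2^m$ determinants to be nonzero. Each is a nonzero polynomial of degree at most $m^2$ in the shifts, so the Schwartz--Zippel lemma applies.

\section{A Partitioning Procedure}\label{sec:partition}

A \emph{cell} of polynomials $P_1,\dots,P_t$ is the set where their sign vector equals a given element of $\{-,+\}^t$. Cells need not be connected. The next lemma follows the construction of \cite{AMS13}. We include a proof because we need weighted degrees and control of each factor.

\begin{lemma}\label{lem:partition}
For every integer $r\ge2$ there are integers $d_1,\dots,d_t\le3r$ such that
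\begin{equation}\label{eq:schedule}
\sum_j(d_j/r)^\beta=O_\beta(1)\quad\text{for every }\beta>0
\end{equation}
and the following holds. Given $m\ge r$ generic points, one can compute in expected polynomial time nonzero polynomials $P_j\in\mathcal L_{d_j}$ such that every cell contains at most $m/r$ of the points. At most $O(r)$ of the points lie on $Z(\prod_jP_j)$.
\end{lemma}

Say that $P$ \emph{splits} a finite set $C$ if each of $\{P>0\}$ and $\{P<0\}$ contains at most $\frac78|C|$ of its points.

\begin{claim}\label{clm:split}
Let $C_1,\dots,C_k$ be disjoint nonempty subsets of a generic sequence. Choose one point uniformly from each, and let $P\in\mathcal L_{k+1}$ be a nonzero polynomial vanishing at the chosen points. With probability at least $1/4$, $P$ splits at least $k/3$ of the sets.
\end{claim}
\begin{proof}
By genericity $P$ is unique up to scaling. Fix the points chosen outside $C=C_i$. The elements of $\mathcal L_{k+1}$ that vanish at these $k-1$ points form a plane, with basis $g_1,g_2$ say. If $u\in C$ is chosen, then $P$ is a nonzero multiple of
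\[
P_u=g_1(u)g_2-g_2(u)g_1 .
\]
For distinct $u,u'\in C$ we have $P_u(u')=-P_{u'}(u)$, and this value is nonzero by genericity. So the signs define a tournament on $C$.

If $P_u$ does not split $C$, then $u$ has in-degree or out-degree less than $|C|/8-1$. Any $l$ vertices of a tournament include one of out-degree at least $(l-1)/2$. Hence fewer than $|C|/4$ vertices have such a small out-degree, and likewise for in-degree. Thus $C$ is split with probability at least $1/2$. The fraction of sets that are not split has mean at most $1/2$, so it exceeds $2/3$ with probability at most $3/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
We run phases $i=1,\dots,I$, where $I=\lceil\log_{8/7}r\rceil$. At the start of phase $i$, every cell of the polynomials chosen so far contains at most $(7/8)^{i-1}m$ points. Call a cell \emph{heavy} if it contains more than $(7/8)^im$ points. Put $\kappa_{i,l}=(8/7)^i(2/3)^l$, so that there are at most $\kappa_{i,0}$ heavy cells.

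The phase has one step for each $l\ge0$ with $\kappa_{i,l}\ge1$. In a step we repeat Claim~\ref{clm:split} on the heavy cells until a third of them are split, and add that polynomial to the list. If no cell is heavy, we add the constant $1$. A heavy cell that is split leaves no heavy part. Any other heavy cell leaves at most one, since $7/8>1/2$. So at most $\kappa_{i,l}$ cells are heavy before step $l$, and none is heavy at the end of the phase.

Step $(i,l)$ uses the space of dimension $\lfloor\kappa_{i,l}\rfloor+1\le3r(7/8)^{I-i}(2/3)^l$. Summing two geometric series gives \eqref{eq:schedule}. By genericity, fewer than $\sum_jd_j=O(r)$ points lie on the zero sets. Each attempt solves one linear system whose entries have polynomially many bits.
\end{proof}

We stop the procedure after $1000$ times its expected running time, which adds $0.001$ to the failure probability.

\section{List Decoding with Noise}\label{sec:list}

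Let $J=\lceil1/\eps\rceil$ and $r_1=J^{s+1}n^s$. Given $m\ge r_1/\eps$ examples, apply Lemma~\ref{lem:partition} with parameter $r_1$ to the points $(\wt x_i,z_i)$. Let $Q=\prod_jQ_j$ be the product of the resulting polynomials. By \eqref{eq:deg} and \eqref{eq:schedule}, its weighted degree is $O((nr_1)^{1/(s+1)})=O(Jn)$. Fix an integer $T$ with $J\le T=O(J)$ such that this weighted degree is always at most $Tn$. Then $Q$ has degree at most $T$ in $z$, and it lies in a fixed space $\mathcal Q$ of dimension $O(T^{s+1}n^s)$.

Let $V(x,t)$ be the number of sign changes in the sequence $(\partial_z^jQ(x,t))_{j=0}^T$, ignoring zeros. It is nonincreasing in $t$, by Fact~\ref{fact:bf} if $Q(x,\cdot)\not\equiv0$ and trivially otherwise. For $v\in[T]$ define
\[
c_v(x)=\min\{t\in\Z\cap[-2^B,2^B]:V(x,t+\tfrac12)<v\},
\]
with $c_v(x)=2^B$ if the set is empty. Binary search computes $c_v$ in polynomial time. The predictors of Theorem~\ref{thm:list} are $h_v(x)=c_v(\wt x)$. Monotonicity of $V$ gives two properties.
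\begin{itemize}
\item[(A)] For an example $(x,a,b)$, if $V(\wt x,a-\frac12)\ge v>V(\wt x,b+\frac12)$, then $c_v(\wt x)\in[a,b]$.
\item[(B)] For fixed $\wt x$ and any integers $a,b$, whether $c_v(\wt x)\in[a,b]$ is determined by $v$ and the signs of $2(T+1)$ linear forms in $Q$. These are $\partial_z^jQ(\wt x,a-\frac12)$ and $\partial_z^jQ(\wt x,b+\frac12)$.
\end{itemize}

The next lemma holds for arbitrary data. It also identifies the entry of the list that should be used.

\begin{lemma}\label{lem:between}
Suppose the points $(\wt x_i,z_i)$ are generic. For $p\in\FF$ put $v_p(x)=V(x,\bar p(x)-\frac18)$. For every $p\in\FF$, all but $O(\eps m)$ of the examples fitted by $p$ satisfy
\[
v_p(\wt x_i)\in[T]\qquad\text{and}\qquad c_{v_p(\wt x_i)}(\wt x_i)\in[a_i,b_i].
\]
\end{lemma}
\begin{proof}
We first count the cells of $(Q_j)$ that meet the graph of $\bar p$. The polynomial $G(x)=Q(x,\bar p(x))$ has degree at most $Tn$. If $G\equiv0$, the graph meets no cell. Otherwise each $Q_j(x,\bar p(x))$ has constant sign on each component of $\R^s\setminus Z(G)$, so by Fact~\ref{fact:rag} the graph meets $O((Tn)^s)$ cells.

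Discard the examples whose point $(\wt x_i,z_i)$ lies in one of these cells or on $Z(Q)$. Their number is
\[
O((Tn)^s)\cdot\frac m{r_1}+O(r_1)=O(\eps m).
\]

Let $(x,a,b)$ be a remaining example fitted by $p$. By Lemma~\ref{lem:perturb},
\[
a-\tfrac12<\bar p(\wt x)-\tfrac18<\bar p(\wt x)<z\le b+\tfrac12 .
\]
The polynomial $Q(\wt x,\cdot)$ is nonzero at $z$. It has a root in $[\bar p(\wt x),z]$, since otherwise $(\wt x,z)$ and $(\wt x,\bar p(\wt x))$ would lie in the same cell. By Fact~\ref{fact:bf},
\[
T\ge V(\wt x,a-\tfrac12)\ge v_p(\wt x)>V(\wt x,b+\tfrac12)\ge0 .
\]
Now apply (A).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
For $p\in\FF$ and $Q\in\mathcal Q$, consider the event that $p(x)\in[a,b]$ and no $c_v(\wt x)$ lies in $[a,b]$. By (B), it is determined by the signs of $2T+4$ linear forms in $(p,Q,1)$. By Fact~\ref{fact:vc}, these events have VC dimension $O(T^{s+1}n^s\log T)$. So $m=O(d/\eps^{s+4})$ samples estimate all their probabilities to within $\eps$. For the computed $Q$ and every $p$, the empirical probability is $O(\eps)$ by Lemma~\ref{lem:between}.
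\end{proof}

\section{Results for Agnostic Learning}\label{sec:agnostic}

With $T$ as above and a large constant $C$, set
\begin{equation}\label{eq:params}
\Delta=\lceil T(T+1)n/\eps\rceil,\qquad r=\Delta^s,\qquad m=\lceil Cr\log T/\eps^2\rceil .
\end{equation}
Then $m=O(d/\eps^{3s+3})$. Also $r_1\le r$ and $\dim\mathcal Q=O(r)$.

\paragraph{Algorithm 1.}
\begin{enumerate}
\item Draw and perturb $m$ unlabeled points. Apply Lemma~\ref{lem:partition} to them in $\R^s$ with parameter $r$, and let $R=\prod_jR_j$ be the product of the resulting polynomials. Call the connected components of $\R^s\setminus Z(R)$ \emph{regions}.
\item Draw and perturb $m$ fresh examples. Compute $Q$ from them as in Section~\ref{sec:list}.
\item For each region $\Omega$, choose $v(\Omega)\in[T]$ to maximize the number of these examples with $\wt x_i\in\Omega$ and $c_{v(\Omega)}(\wt x_i)\in[a_i,b_i]$. Take $v(\Omega)=1$ if $\Omega$ contains no example.
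\item Output the following predictor. If $\wt x$ lies in a region $\Omega$, then $h(x)=c_{v(\Omega)}(\wt x)$. If $\wt x\in Z(R)$, then $h(x)=0$.
\end{enumerate}

By \eqref{eq:deg} and \eqref{eq:schedule}, $\deg R=O(\Delta)$, so there are $O(r)$ regions. Steps 3 and 4 only need to test whether two points share a region, so they take polynomial time by Fact~\ref{fact:rag}.

\subsection{Hypersurfaces Miss Most Regions}

For a nonzero polynomial $H$, let $U(H)$ be the union of $Z(R)$ and all regions that meet $Z(H)$.

\begin{lemma}\label{lem:regions}
With probability $0.997$ over Step 1, every nonzero $H$ of degree at most $\eps\Delta$ satisfies $\Pr[\wt x\in U(H)]=O(\eps)$ for a fresh point $\wt x$.
\end{lemma}
\begin{proof}
Let $\mathcal U$ be the class of unions of at most $r$ cells of a sequence $(P_j)$, over all choices of $P_j\in\mathcal L_{d_j}$. We claim that $\mathcal U$ has VC dimension $O(r)$. On $M\ge3r$ points, the logarithm of the number of sign patterns of $(P_j)$ is at most
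\[
\sum_jd_j\log\frac{2eM}{d_j}\le\sum_jd_j\log\frac{2eM}{r}+\sum_j\sqrt{rd_j}=O\Big(r\log\frac Mr\Big).
\]
Here we used Fact~\ref{fact:vc}, the inequality $\log u\le\sqrt u$, and \eqref{eq:schedule}. Given the signs, at most $M$ cells are occupied, and there are at most $(eM/r)^r$ ways to choose up to $r$ of them. So a shattered set has $M=O(r\log(M/r))$, which proves the claim.

With probability $0.997$, the points of Step 1 are generic, the procedure finishes, and the sample estimates every set in $\mathcal U$ to within $\eps$. Each region that meets $Z(H)$ contains a component of $Z(H)\setminus Z(R)$. By Fact~\ref{fact:rag}, there are $O(\eps\Delta\cdot\Delta^{s-1})=O(\eps r)$ such regions. Each lies in one cell of $(R_j)$, and each cell holds at most a $1/r$ fraction of the sample. The union of these cells belongs to $\mathcal U$, so it has probability $O(\eps)$. Finally, $\Pr[\wt x\in Z(R)]\le\deg R/|\Xi|\le\eps$ by the Schwartz--Zippel lemma.
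\end{proof}

From now on we fix an outcome of Step 1 that satisfies Lemma~\ref{lem:regions}. The points of Step 2 are independent of it.

\subsection{Training Error and Generalization}

\begin{lemma}\label{lem:train}
With probability $0.997$, for every $p\in\FF$, the predictor $h$ fits at least as many of the examples of Step 2 as $p$ does, minus $O(\eps m)$. Here $h$ is evaluated with the training shifts. This holds even if the intervals are chosen after seeing the unperturbed points.
\end{lemma}
\begin{proof}
Unions of regions, with or without $Z(R)$, form a class of $2^{O(r)}$ sets. So with probability $0.997$, the points $\wt x_i$ estimate all these sets to within $\eps$, the points $(\wt x_i,z_i)$ are generic, and $Q$ is computed.

Fix $p$, and for $0\le j\le T$ put
\[
H_j(x)=(\partial_z^jQ)(x,\bar p(x)-\tfrac18).
\]
Each $H_j$ has degree at most $Tn$. Let $H$ be the product of those $H_j$ that are not identically zero. Then $\deg H\le T(T+1)n\le\eps\Delta$. By Lemma~\ref{lem:regions}, only $O(\eps m)$ of the points $\wt x_i$ lie in $U(H)$.

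Let $\Omega$ be a region that misses $Z(H)$. Since $\Omega$ is connected, every $H_j$ has constant sign on it. Hence $v_p$ is constant on $\Omega$. Assign this constant to $\Omega$ if it lies in $[T]$, and assign $1$ to all other regions. By Lemma~\ref{lem:between}, this assignment fits all but $O(\eps m)$ of the examples that $p$ fits. Step 3 finds an assignment that is at least as good.
\end{proof}

\begin{lemma}\label{lem:vc}
Let $h$ range over the predictors of Step 4, for all $Q\in\mathcal Q$ and all assignments $v(\cdot)$. The events $\{(x,\xi,a,b):h(x)\in[a,b]\}$, with $a,b$ arbitrary integers, have VC dimension $O(r\log T)$.
\end{lemma}
\begin{proof}
There are $T^{O(r)}$ assignments. Fix $M\ge2r$ tuples. By (B) and Fact~\ref{fact:vc}, each assignment gives at most $O(TM/r)^{O(r)}$ patterns on them as $Q$ varies. So a shattered set has $M=O(r\log(TM/r))$, which implies $M=O(r\log T)$.
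\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ attain $\OPT$. With probability $0.999$ its training error is at most $\OPT+\eps$. By Lemma~\ref{lem:train}, the training error of $h$ is at most $\OPT+O(\eps)$. By Lemma~\ref{lem:vc} and Fact~\ref{fact:vc}, $\err(h)$ exceeds the training error by at most $\eps$. The failure probabilities sum to less than $0.01$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
For each pair $(x,y)$, draw an independent integer $\sigma\in[0,2^B)$ with $\Pr[\sigma<t]=\psi(t)$ for all integers $t\ge0$. Use the interval $[y-\sigma,y+\sigma]$. Then every $f$ has $\err(f)=\E\,\psi(\lceil|f(x)-y|\rceil)$. Apply Theorem~\ref{thm:main}, and recall that $h$ is integer-valued.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:outliers}]
Use the first $m$ points in Step 1 and the intervals $[y_i-\sigma,y_i+\sigma]$ in Step 2. By Lemma~\ref{lem:train}, $h$ fits all but $(\rho+O(\eps))m$ examples. So $|h(x_i)-p(x_i)|\le2\sigma$ for all but $(2\rho+O(\eps))m$ indices. This inequality says that $h(x_i)$ lies in the interval $[\lceil p(x_i)-2\sigma\rceil,\lfloor p(x_i)+2\sigma\rfloor]$, which depends on $x_i$ alone. The pairs $(x_i,\xi_i)$ are independent and identically distributed, whatever the adversary does. Lemma~\ref{lem:vc} and Fact~\ref{fact:vc}, applied to these intervals, complete the proof.
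\end{proof}

\section{An Optimal-Sample Algorithm for Constant Factors}\label{sec:lp}

We prove Theorem~\ref{thm:lp} by combining the error locator of Welch and Berlekamp~\cite{WB86} with the standard leave-one-out argument for convex programs.

Take $m=\lceil d/\rho\rceil$ examples. By \eqref{eq:deg}, there is $k=O(n)$ such that all elements of $\mathcal L_{1000d+1}$ on $\R^s$ have degree at most $k$. Among the pairs of polynomials $(E,N)$ of degree at most $n+2k$ that satisfy
\begin{equation}\label{eq:lp}
E(\wt x_i)\ge1,\qquad (a_i-\tfrac14)E(\wt x_i)\le N(\wt x_i)\le(b_i+\tfrac14)E(\wt x_i)\qquad(i\in[m]),
\end{equation}
find the one whose coefficient vector has least Euclidean norm. This is a convex quadratic program in $K=O(d)$ unknowns. Predict the integer nearest to $N(\wt x)/E(\wt x)$, or $0$ if $E(\wt x)=0$. The prediction fits any example that satisfies the constraints in \eqref{eq:lp}.

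\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $p$ attain $\OPT$, and let $S$ be the set of training examples that it does not fit. Since $\E|S|\le2d$, with probability $0.997$ we have $|S|\le1000d$ and the points $\wt x_i$ are generic. Then some $W\in\mathcal L_{|S|+1}$ vanishes at $\wt x_i$ exactly when $i\in S$. Also some $A\in\mathcal L_{|S|}$ has $A(\wt x_i)=a_i$ for all $i\in S$. Take
\[
E=1+\lambda W^2,\qquad N=A+\lambda\bar pW^2 .
\]
On $S$ the ratio $N/E$ equals $a_i$. Off $S$ it tends to $\bar p(\wt x_i)\in[a_i-\frac18,b_i+\frac18]$ as $\lambda\to\infty$. So \eqref{eq:lp} is feasible.

Now consider $m+1$ examples. Call $i$ \emph{critical} if the program without example $i$ is feasible and its solution violates a constraint of example $i$. At most $K+1$ indices are critical:
\begin{itemize}
\item If the full program is infeasible, Helly's theorem gives at most $K+1$ examples that are already infeasible. Every critical index is among them.
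\item If it is feasible, the optimality conditions and Carath\'eodory's theorem give at most $K$ examples that already have the same solution. Every critical index is among them.
\end{itemize}
By symmetry, the probability that \eqref{eq:lp} is feasible and the predictor misses a fresh example is at most $(K+1)/(m+1)=O(\rho)$. Markov's inequality finishes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Samples and List Size}

Polynomials in $\FF$ take arbitrary values on the $d$ points $\{\alpha\in\Z_{\ge0}^s:|\alpha|\le n\}$. With labels in $\{0,1\}$ and tolerance zero, our problem therefore contains learning a class of VC dimension $d$. The classical bounds \cite[Chapter 5]{AB99} show that error $\OPT+\eps$ requires $\Omega(d/\eps^2)$ samples. They also show that error $O(\rho)$, for small $\rho$, requires $\Omega(d/\rho)$ samples even when $\OPT=0$.

For the list size, let $y$ be uniform on $[2T]$ and independent of $x$, with tolerance zero. Any $T$ predictors all miss $y$ with probability at least $1/2$. So for some constant polynomial, the probability in Theorem~\ref{thm:list} is at least $1/(4T)$. Hence $T\ge1/(4\eps)$.

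\subsection{Proof of Theorem~\ref{thm:hard}}

We reduce from the gap problem behind the hardness of hypergraph vertex cover. A set of vertices is \emph{independent} if it contains no edge.

\begin{theorem}[Dinur, Guruswami, Khot and Regev \cite{DGKR05}]
For all $k\ge3$ and $\eta>0$, given a $k$-uniform hypergraph with rational vertex weights summing to $1$, it is NP-hard to distinguish between two cases: some independent set has weight at least $1-\frac1{k-1}-\eta$, or every independent set has weight at most $\eta$.
\end{theorem}

Take $\eta=\eps/2$ and $k$ with $1/(k-1)\le\eta$. Let the vertex set be $[\nu]$, let the distinct edges be $e_1,\dots,e_M$, and put $n=\nu M$. For each vertex $v$ define
\[
\gamma_v(t)=v\prod_{j:\,v\in e_j}(t-j),\qquad \Gamma_v=\{(t,\gamma_v(t)):t\in\R\}.
\]
The polynomials $\gamma_v$ are distinct, because their leading coefficients differ. For $j\in[M]$, we have $\gamma_v(j)=0$ exactly when $v\in e_j$. Fix a vertex $v_j$ in each edge $e_j$, and set
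\[
g_j(t)=\frac1{t-j}\prod_{w\ne v_j}\big(\gamma_{v_j}(t)-\gamma_w(t)\big),\qquad f_v=\sum_{j:\,v_j=v}g_j .
\]
These are integer polynomials of degree at most $n$. Say that a bivariate polynomial $q$ \emph{matches} $v$ if $q(t,\gamma_v(t))\equiv f_v(t)$.

\begin{claim}\label{clm:match}
Every independent set is matched by one polynomial of degree at most $n$. No polynomial of any degree matches all the vertices of an edge.
\end{claim}
\begin{proof}
For each $j$ and $u\in e_j$ we define a polynomial $P_{j,u}$ of degree at most $n$. Let $P_{j,v_j}=0$, and for $u\ne v_j$ let
\[
P_{j,u}(x_1,x_2)=\frac{\gamma_{v_j}(x_1)-\gamma_u(x_1)}{x_1-j}\prod_{w\notin\{u,v_j\}}\big(x_2-\gamma_w(x_1)\big).
\]
For every vertex $v\ne u$, the restriction of $P_{j,u}$ to $\Gamma_v$ is $g_j$ if $v=v_j$, and $0$ otherwise. Given an independent set, choose $u_j\in e_j$ outside it for each $j$. Then $\sum_jP_{j,u_j}$ matches the whole set.

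Now suppose that $q$ matches all of $e_j$. For each $i\ne j$ choose $u_i\in e_i\setminus e_j$, and let $q'=q-\sum_{i\ne j}P_{i,u_i}$. Then $q'$ restricts to $g_j$ on $\Gamma_{v_j}$, and to $0$ on $\Gamma_w$ for every $w\in e_j\setminus\{v_j\}$. So $q'$ is divisible by the product of $x_2-\gamma_w(x_1)$ over these $w$. Restricting to $\Gamma_{v_j}$ shows that $\prod_{w\in e_j\setminus\{v_j\}}(\gamma_{v_j}-\gamma_w)$ divides $g_j$. Hence $t-j$ divides $\prod_{w\notin e_j}(\gamma_{v_j}-\gamma_w)$. But at $t=j$ this product equals $\prod_{w\notin e_j}(-\gamma_w(j))\ne0$, a contradiction.
\end{proof}

To define the distribution, draw $v$ according to its weight and $t$ uniformly from $[\lceil n^{c+1}/\eta\rceil]$. Output $x=(t,\gamma_v(t))$ and $y=f_v(t)$.

In the first case of the gap problem, Claim~\ref{clm:match} gives a polynomial of degree at most $n$ with agreement at least $1-\eps$. In the second case, let $\deg q\le n^c$. The vertices that $q$ matches form an independent set, so their weight is at most $\eta$. For any other $v$, the polynomial $q(t,\gamma_v(t))-f_v(t)$ is nonzero and has at most $n^{c+1}$ roots. So $\Pr[q(x)=y]\le2\eta=\eps$.

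Finally we introduce the tolerance. Let $A$ be a set of data points that no polynomial of degree at most $n^c$ fits exactly. Then some integer vector $\lambda\in\Z^A$ is orthogonal to all such polynomials and has $\langle\lambda,y\rangle\ne0$. By Cramer's rule we may take $\|\lambda\|_1\le\Lambda$, for an explicit integer $\Lambda=2^{\poly(n)}$ that does not depend on $A$.

Multiply all labels by $2^{n+1}\Lambda$. This preserves the first case. After scaling, every $q$ of degree at most $n^c$ has $|\langle\lambda,y-q\rangle|\ge2^{n+1}\Lambda$, so it errs by more than $2^n$ somewhere on $A$. Therefore the set where $|q(x)-y|\le2^n$ can always be fitted exactly, and in the second case it has probability at most $\eps$.\qed

\section{Application to Algebraic Functions}\label{sec:alg}

For Theorem~\ref{thm:alg} we run Algorithm 1 with different parameters. Give $z$ weight $w=1$, and take $J=\lceil n/\eps\rceil$ and $r_1=J^{s+1}$. Then $\deg Q\le T$ for an integer $T$ with $J\le T=O(J)$. Define $\Delta$, $r$ and $m$ by \eqref{eq:params}, so that $m=O((n/\eps)^{3s+3})$. We still have $r_1\le r$ and $\dim\mathcal Q=O(r)$. With $\delta=2^{-L}/(8s)$, the conclusion of Lemma~\ref{lem:perturb} holds for every $f\in\mathcal A_{n,L}$, with $\bar f=f$.

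\begin{lemma}\label{lem:algebraic}
Let $f\in\mathcal A_{n,L}$.
\begin{enumerate}
\item The graph of $f$ meets $O(\eps r_1)$ cells of $(Q_j)$.
\item There is a nonzero polynomial $H$ of degree at most $T(T+1)n$ such that $V(x,f(x)-\frac18)$ is constant on every connected set that misses $Z(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph lies in the zero set of a nonzero polynomial of degree at most $n\le T$. By Fact~\ref{fact:rag} in $\R^{s+1}$, removing $Z(Q)$ from this zero set leaves $O(nT^s)=O(\eps r_1)$ components. Each component lies in one cell. This proves the first part.

For the second part, let $g=f-\frac18$, and take a nonzero $P$ of degree at most $n$ with $P(x,g(x))\equiv0$. Fix $j$ such that $A=\partial_z^jQ$ is not identically zero. Write $P=P_1P_2$, where every irreducible factor of $P_1$ divides $A$, and $P_2$ is coprime to $A$. The ideal $(P_2,A)$ contains a nonzero polynomial $H_j(x)$ of degree at most $nT$. Namely, if one of $P_2$ and $A$ does not involve $z$, take that one, and otherwise take their resultant in $z$.

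Let $\Omega$ be a connected set that misses $Z(H_j)$. Consider its relatively closed subsets
\[
\{x\in\Omega:A(x,g(x))=0\}\qquad\text{and}\qquad\{x\in\Omega:P_2(x,g(x))=0\}.
\]
They are disjoint, because $H_j$ does not vanish on $\Omega$. They cover $\Omega$, because $P$ vanishes on the graph of $g$ and $Z(P_1)\subseteq Z(A)$. So $A(x,g(x))$ vanishes either everywhere or nowhere on $\Omega$. By continuity its sign is constant there. Let $H$ be the product of the polynomials $H_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apart from Lemma~\ref{lem:perturb}, the proof of Theorem~\ref{thm:main} used that $p$ is a polynomial in two places. Lemma~\ref{lem:between} counted the cells met by its graph, and Lemma~\ref{lem:train} constructed $H$. The two parts of Lemma~\ref{lem:algebraic} replace these two steps. Lemmas~\ref{lem:regions} and~\ref{lem:vc} do not involve $p$. So the same proof applies with a minimizer $f\in\mathcal A_{n,L}$ in place of $p$.
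\end{proof}

\end{document}
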